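# CRITICAL WIDTH AND SCORE COLLAPSE IN SHALLOW ERF DENOISERS AT LANGEVIN EQUILIBRIUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kernel theories of denoising score matching describe a network at Langevin equilibrium by its infinite-width limit. We determine, up to constants, how wide the network must be for this description to hold. We study a one-hidden-layer erf network of width $N$, trained with a ridge of order one on $P\asymp d$ centred Gaussian samples in dimension $d$. The covariance is bounded below and has trace $O(d)$. The critical width is $N_c=P\lambda$, where $\lambda$ is its largest eigenvalue.

In the small-noise limit and for $N\gg N_c$, the predictor variance and the learned score (in a normalized trace norm) approach their kernel values. For $Cd\le N\le N_c$ the hidden units saturate. The overlap with the true score is then of order $(N/N_c)^{2/3}$ and the variance at the training points is of order $(N/N_c)^{1/3}$, with matching upper and lower bounds. A single dominant direction can make $N_c$ of order $d^2$, so a network far wider than both $P$ and $d$ can be asymptotically no better than the zero score. This collapse persists at all noise levels below a dimension-free constant. It does not occur when the hidden layer is frozen.

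## 1 INTRODUCTION

A network trained by weight-decay Langevin dynamics samples a Bayesian posterior, which at infinite width is that of the neural network Gaussian process (NNGP). Anonymous (2026) use this correspondence to predict the mean and variance of a denoiser at small noise. Their corrections to supervised spectral bias matter most when the data have a few dominant directions and many weak ones. They attribute a residual discrepancy in the variance to a finite-width effect of order $P/N$, and leave the interplay of width and data geometry open.

We ask how far such a kernel theory can be extended towards finite width. A natural guess is that it holds once $N$ is large compared with the number of samples and the number of outputs. For the architecture and training rule of that paper, we show that this guess fails on Gaussian data with a dominant direction.

The cause is the weakness of the denoising target. At small noise, the loss mainly asks all $d$ outputs to vanish at the training points. Integrating out the readout then rewards hidden layers that can express few functions on those points. A dominant direction provides such layers cheaply: units that place a large weight on it all compute nearly the same sign function. They then stop responding to the weak directions, which carry almost all of the score.

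### 1.1 MAIN CONTRIBUTIONS

All results concern the erf network and the Gaussian proportional regime of Sec. 3.

- **A two-sided law for the collapse.** In the small-noise limit and for $Cd\le N\le N_c$, the overlap with the true score is of order $(N/N_c)^{2/3}$ and the training-point variance is of order $(N/N_c)^{1/3}$ (Theorem 1).
- **Validity of the kernel limit above the same width.** In the small-noise limit, the error in the variance and the normalized trace-norm error in the score are $O(\sqrt{P/N}+N_c/N)$. The second term is absent for a frozen hidden layer (Theorem 2).
- **Collapse at fixed noise.** For $d\le N\ll N_c$, the overlap vanishes at every noise level below a dimension-free constant. A frozen hidden layer of the same width keeps an overlap of order one (Theorem 3).

## 2 RELATED WORK

**Kernel and random-feature score models.** George et al. (2025) and George & Macris (2026) compute learning curves for random-feature denoisers. Latourelle-Vigeant et al. (2026) treat inner-product kernels with $P\asymp d$. In these works the features are fixed. Dogariu & Bruna (2026) prove width lower bounds for shallow score networks through approximation theory. Our target is linear, and the obstruction comes from training the hidden layer.

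**Bayesian networks with many outputs.** For a fixed dataset, Hron et al. (2020; 2022) prove that wide posteriors approach the NNGP posterior. The second paper writes the hidden-layer posterior as the prior times a Gaussian-process evidence, as we do. The determinant in this evidence is the Occam factor of MacKay (1992).

The closest precursor of our mechanism is the perturbative correction of Zavatone-Veth et al. (2021). It contains a target-independent term proportional to the number of outputs divided by the width. Aitchison (2020) and Yang et al. (2023) show that representations change when outputs are proportional to width. We treat the Occam factor non-perturbatively, in a regime where this ratio tends to zero.

**Kernel renormalization and adaptation.** Theories of the proportional limit measure the departure from the NNGP by $P/N$ (Li & Sompolinsky, 2021; Pacelli et al., 2023; Baglioni et al., 2026). Our collapse occurs with $P/N\to0$. Kernel-adaptation theories decouple the hidden units through an auxiliary field (Seroussi et al., 2023; Rubin et al., 2024), an idea we use in Lemma 3. We know of no earlier proof of the threshold $P\lambda$ or of the exponents below it.

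## 3 SETUP

**Data.** The rows $x_1,\dots,x_P$ of $X$ are i.i.d. $\mathcal N(0,\Sigma)$ in $\mathbb R^d$. We fix $b\ge1$ and assume throughout that

$$\Sigma\succeq b^{-1}I,\qquad \operatorname{Tr}\Sigma\le bd,\qquad b^{-1}\le P/d\le b,\qquad b^{-1}\le\kappa^2\le b, \tag{A}$$

where $\kappa^2$ is the ridge. The top eigenvalue $\lambda$ of $\Sigma$ can range from order one to order $d$. At noise level $\beta\in[0,1]$, let $\mu=\mathcal N(0,\Sigma+\beta I)$ and let $s$ be its score. Then $\|s\|^2_{L^2(\mu)}\asymp d$. All constants, including those in $\lesssim$ and $\asymp$, depend only on $b$.

**Score model.** Let $\sigma=\operatorname{erf}$ and $\sigma_w(x)=\sigma(w\cdot x/\sqrt d)$. The network is

$$f(x)=a^\top\phi(x),\qquad \phi_j(x)=N^{-1/2}\sigma_{w_j}(x).$$

Here $a\in\mathbb R^{N\times d}$ is the readout and $w_1,\dots,w_N$ are the rows of the hidden layer $W$. Langevin training of both layers has equilibrium density proportional to

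$$\exp\Big[-\tfrac12\|a\|_F^2-\tfrac12\|W\|_F^2-\frac1{2\kappa^2}\sum_{k=1}^P\mathbb E_\epsilon\big|\epsilon-f(x_k+\sqrt\beta\,\epsilon)\big|^2\Big],\qquad \epsilon\sim\mathcal N(0,I_d).$$

This is the model of Anonymous (2026), up to a constant readout scale that affects only our constants.

**The equilibrium.** Define

$$A=\sum_k\mathbb E_\epsilon(\phi\phi^\top)(x_k+\sqrt\beta\epsilon),\qquad B=\sum_k\mathbb E_\epsilon\nabla\phi(x_k+\sqrt\beta\epsilon),\qquad G=(\kappa^2+A)^{-1}.$$

By Stein's identity, the cross term of the loss is $-\sqrt\beta\,\kappa^{-2}\operatorname{Tr}a^\top B$. Given $W$, the readout is therefore Gaussian with mean $\sqrt\beta\,GB$ and column covariance $\kappa^2G$. The conditional mean of the score estimate $-f/\sqrt\beta$ and the conditional variance of each output are

$$s_W(y)=-B^\top G\phi(y),\qquad h_W(y)=\kappa^2\phi(y)^\top G\phi(y). \tag{1}$$

With $\gamma=\mathcal N(0,I_d)$, the hidden layer has law

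$$\pi(\mathrm dW)\propto e^{-\frac d2L+J}\gamma^N(\mathrm dW),\qquad L=\log\det(I+A/\kappa^2),\qquad J=\frac{\beta}{2\kappa^2}\operatorname{Tr}B^\top GB. \tag{2}$$

Since the loss is nonnegative, $0\le J\le Pd/(2\kappa^2)$. By dominated convergence, the *small-noise limit* is obtained by setting $\beta=0$ in Eqs. (1) and (2).

**Two baselines.** The *frozen* network draws $W\sim\gamma^N$ independently of $X$ and equilibrates only the readout. The *kernel limit* $s_\infty,h_\infty$ is Eq. (1) with the feature vector $\phi(x)=(w\mapsto\sigma_w(x))\in L^2(\gamma)$. At $\beta=0$ this is the NNGP posterior whose dataset average Anonymous (2026) approximate.

**Observables.** With $\mathbb E$ averaging over $X$ and $W$, put $\bar s_N=\mathbb E s_W$ and

$$\mathcal O_N=\frac1d\int\bar s_N\cdot s\,\mathrm d\mu,\qquad R_N=\mathbb E\int h_W\,\mathrm d\mu,\qquad R_N^{\rm tr}=\mathbb E\,\frac1P\sum_kh_W(x_k).$$

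The *gain* of a unit is $m(w)=\int\sigma'(w\cdot x/\sqrt d)\,\mathrm d\mu(x)$. A unit with small gain is saturated on most inputs.

We compare vector fields in the trace norm

$$\|u\|_*=\operatorname{Tr}\Big[\Big(\int uu^\top\mathrm d\mu\Big)^{1/2}\Big].$$

Thus $\|u\|_*/d$ is the root-mean-square size of $u$ along a principal axis, averaged over the axes. We have $\|s\|_*\asymp d$ and

$$b^{-1/2}\Big|\int u\cdot s\,\mathrm d\mu\Big|\le\|u\|_*\le\sqrt d\,\|u\|_{L^2(\mu)}.$$

## 4 MAIN RESULTS

The results are stated in terms of

$$N_c=P\lambda,\qquad \theta=\min\{1,N/N_c\}^{1/3}.$$

Appendix A contains the proofs.

### 4.1 SATURATION BELOW THE CRITICAL WIDTH

**Theorem 1.** *Assume (A) and $\beta=0$. There are constants $C_0,d_0$ such that, for $d\ge d_0$ and $N\ge C_0d$,*

$$\mathbb E\,m(w_1)\asymp\theta,\qquad \mathcal O_N\asymp\theta^2,\qquad R_N^{\rm tr}\asymp\theta,\qquad \mathbb E\|s_W\|_*\lesssim d\theta.$$

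*Moreover $R_N\gtrsim\theta$. If the second eigenvalue of $\Sigma$ is at most $b$, then $R_N\asymp\theta$.*

Expanding the square gives

$$\|\bar s_N-s\|_{L^2(\mu)}^2\ge(1-C\theta^2)\,\|s\|_{L^2(\mu)}^2.$$

For $N\ll N_c$, even the mean over all datasets and posterior samples is asymptotically no better than the zero score.

### 4.2 THE KERNEL REGIME

**Theorem 2.** *Assume (A), $\beta=0$ and $N\ge d$. Then*

$$\frac1d\,\mathbb E\|s_W-s_\infty\|_*+\mathbb E\int|h_W-h_\infty|\,\mathrm d\mu\ \lesssim\ \sqrt{\frac PN}+\frac{N_c}N.$$

*For the frozen network, the same bound holds without the term $N_c/N$.*

Letting $N\to\infty$ in Theorems 1 and 2 shows that, for large $d$, the kernel limit has overlap and variance of order one. Among widths $N\ge C_0d$, its mean score is therefore accurate when $N\gg N_c$ and wrong at leading order when $N\le cN_c$.

### 4.3 FIXED NOISE LEVEL

**Theorem 3.** *Assume (A). There are constants $\beta_0>0$ and $d_0$ such that, for $0\le\beta\le\beta_0$ and $N\ge d\ge d_0$,*

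$$|\mathcal O_N|\lesssim\theta,\qquad \mathbb E\|s_W\|_*\lesssim d\sqrt\theta.$$

*Under the same conditions, the frozen network has $\mathcal O_N\gtrsim1$.*

The collapse thus does not depend on taking $\beta\to0$ before $d\to\infty$.

## 5 DERIVATION SKETCH

**Balance of prior and Occam factor.** Shift every unit along the top eigenvector until its preactivation has size $\tau\gg1$. This costs relative entropy of order $Nd\tau^2/\lambda$. Only a fraction $1/\tau$ of the samples remain unsaturated, so $\frac d2L$ falls to order $dP/\tau$. The sum is smallest at $\tau^3\asymp P\lambda/N$, that is, at $\tau\asymp1/\theta$. This bounds the free energy by $O(dP\theta)$.

**Why the posterior saturates.** We must exclude other ways of lowering $L$. If a unit is unsaturated on many samples, the weak directions spread its activation vector over many dimensions. Under the prior, that vector is exponentially unlikely to lie near the leading eigenspace of the other units.

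A single posterior unit has density at most $e^{O(dP\theta/N)}$ relative to an independent prior unit. When $N\ge C_0d$, this is too small to overcome the estimate. The gain is therefore of order $\theta$. The overlap contains the gain twice, once at the training points and once at the test point.

**Wide networks.** The Occam potential is Lipschitz in $W$. Driving the posterior and prior Langevin dynamics with the same noise keeps their features within $O(N_c/N)$ of each other.

## 6 APPLICATION TO THE TWO EMBEDDINGS

**Isotropic embedding.** For $\Sigma=I$ we have $N_c=P$. The condition $P/N\to0$ then suffices in Theorem 2.

**Anisotropic embedding.** A direction contributes at order one to a prior preactivation when its variance is of order $d$. Take $\Sigma=\operatorname{diag}(d,1,\dots,1)$, $P=d$, $\kappa^2=1$, $\beta=0$ and $N=\lceil d^{2-\eta}\rceil$ with $0<\eta<1$. Both $P/N$ and $d/N$ tend to zero, and the theorems give the following orders.

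| Network | Overlap | Test variance |
|---|---|---|
| Infinite width | $1$ | $1$ |
| Width $N$, hidden layer frozen | $1$ | $1$ |
| Width $N$, both layers trained | $d^{-2\eta/3}$ | $d^{-\eta/3}$ |

Hence no finite-width error bound that vanishes with $P/N$ and $d/N$ can hold uniformly under (A).

The $d=64$ Gaussian experiments of Anonymous (2026) use $N=5000$. They have $P\lambda=256$ in the isotropic case and $P\lambda=8192$ in the anisotropic case. Our constants are not explicit, so we make no numerical claim about those experiments.

## 7 DISCUSSION

Dominant directions, which motivate the heteroscedastic kernel theory, also raise the width at which the kernel limit applies. The weak target matters here. If the same network were trained on labels drawn from its own prior and likelihood, the dataset-averaged law of $W$ would be exactly the prior.

There are two simple remedies. One is to freeze the hidden layer. The other is to feed the network $\Sigma^{-1/2}x$. At $\beta=0$ this turns Eq. (2) into the isotropic posterior, so that $N\gg P$ suffices.

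**Limitations and future directions.** We treat one hidden layer, erf units, Gaussian data and exact equilibrium, and we do not bound the time needed to reach equilibrium. Since $P\asymp d$, the theorems do not separate the dependence of $N_c$ on $P$ from its dependence on $d$. Theorem 2 controls the score in trace norm, which is weaker than $L^2(\mu)$. Our upper bound on the test variance needs a single dominant direction. Unbounded activations and the exact crossover at $N\asymp N_c$ remain open.

## A FULL PROOFS

### A.1 NOTATION AND STANDING ASSUMPTIONS

We assume (A) and $N\ge d$. The positive constants $c,C$ may change from line to line. For matrices, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the Frobenius product. Let $e_1$ be a unit top eigenvector of $\Sigma$.

**Elementary bounds.** We have $|\phi|\le1$, $\operatorname{Tr}A\le P$, $\|G\|\le\kappa^{-2}$ and $0\le\sigma'\le2$. Since $\lambda\le bd$, we also have $P\theta\gtrsim d^{2/3}$. For real $z\neq0$ and $\xi$,

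$$(\sigma(z+\xi)-\operatorname{sgn}z)^2\le C\min\{1,(1+\xi^2)/z^2\}. \tag{3}$$

This follows from the tail bound for erf when $|\xi|\le|z|/2$, and is trivial otherwise.

**Gains.** Put $v(w)^2=w^\top(\Sigma+\beta I)w/d$. A Gaussian integral gives

$$m(w)=\sigma'(0)\,(1+2v(w)^2)^{-1/2}.$$

The empirical gain is $\hat m(w)=P^{-1}\sum_k\mathbb E_\epsilon\sigma'(w\cdot(x_k+\sqrt\beta\epsilon)/\sqrt d)$. The rows of $B$ and of $\bar B=\int\nabla\phi\,\mathrm d\mu$ are

$$B_j=\frac{P\,\hat m(w_j)\,w_j}{\sqrt{dN}},\qquad \bar B_j=\frac{m(w_j)\,w_j}{\sqrt{dN}}. \tag{4}$$

**Overlap and trace norm.** Integration by parts gives $d\,\mathcal O_N=\mathbb E\operatorname{Tr}\bar B^\top GB$. The quantity $\|u\|_*$ is the trace norm of the operator $z\mapsto z\cdot u$ from $\mathbb R^d$ to $L^2(\mu)$. For a matrix $M$ and a vector field $\psi$, the bound for a product of Hilbert–Schmidt operators gives

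$$\|M^\top\psi\|_*\le\|M\|_F\|\psi\|_{L^2(\mu)}. \tag{5}$$

Consequently,

$$d\,|\mathcal O_N|\lesssim\big(\mathbb E\|\bar B\|_F^2\ \mathbb E\|B\|_F^2\big)^{1/2},\qquad \|s_W\|_*\lesssim\|B\|_F. \tag{6}$$

**Typical datasets.** Let $\mathcal E$ be the event that $X_\circ=X\Sigma^{-1/2}$ has operator norm at most $C\sqrt d$ and all squared row norms in $[d/2,2d]$. Standard Gaussian bounds give $\mathbb P(\mathcal E^c)\le Ce^{-cd}$.

**Standard inequalities.** We use the following; see Boucheron et al. (2013).

- **(T1)** A 1-Lipschitz function $u$ of a standard Gaussian vector satisfies $\operatorname{Var}u\le1$ and $\mathbb P(u>\mathbb Eu+r)\le e^{-r^2/2}$.
- **(T2)** Let $\hat\psi$ be the average of $P$ i.i.d. variables in $[0,4]$ with mean $\bar\psi$. With probability at least $1-2e^{-t}$, we have $|\hat\psi-\bar\psi|\le C(\sqrt{\bar\psi t/P}+t/P)$. Each of $\hat\psi,\bar\psi$ is then at most twice the other plus $Ct/P$.
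- **(T3)** $\mathbb E_\nu T\le\mathrm{KL}(\nu\|\nu_0)+\log\mathbb E_{\nu_0}e^T$, with equality if $\mathrm d\nu\propto e^T\mathrm d\nu_0$.
- **(T4)** Any law $\nu$ can be coupled with the standard Gaussian law so that the mean squared distance is at most twice the relative entropy of $\nu$ with respect to it (Talagrand, 1996).

### A.2 FREE ENERGY

Let $F=-\log\int e^{-dL/2}\mathrm d\gamma^N$, a function of $X$. Since $L\le\operatorname{Tr}A/\kappa^2$, we always have $0\le F\le dP/(2\kappa^2)$.

**Lemma 1 (Saturated trial measure).** *For $\beta\in[0,1]$, we have $\mathbb EF\le C_1dP\theta$. Also $F\le C_1dP\theta$ with probability at least $1-2e^{-P\theta}$.*

*Proof.* We may assume $\theta<1$, so that $N=\theta^3P\lambda$. Let $\nu=\mathcal N(\theta^{-1}\sqrt{d/\lambda}\,e_1,I)$. Then

$$\mathrm{KL}(\nu^N\|\gamma^N)=\frac{Nd}{2\lambda\theta^2}=\frac{dP\theta}2.$$

Let $\Pi$ project orthogonally to the all-ones vector in $\mathbb R^N$. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Hence

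$$L\le\log(1+P/\kappa^2)+\kappa^{-2}\operatorname{Tr}\Pi A\Pi.$$

For every $x$ we have $|\Pi\phi(x)|^2\le N^{-1}\sum_j(\sigma_{w_j}(x)-\operatorname{sgn}(e_1\cdot x))^2$. Writing $\tilde x=x+\sqrt\beta\epsilon$, (T3) therefore gives

$$F\le\frac{dP\theta}2+\frac d2\log(1+P/\kappa^2)+\frac d{2\kappa^2}\sum_k\psi(x_k),\qquad \psi(x)=\mathbb E_{\epsilon,\,w\sim\nu}\big(\sigma_w(\tilde x)-\operatorname{sgn}(e_1\cdot\tilde x)\big)^2.$$

For $x\sim\mathcal N(0,\Sigma)$, the variable $z=e_1\cdot\tilde x/\sqrt\lambda$ is Gaussian with variance at least one. It is independent of the component of $\tilde x$ orthogonal to $e_1$. The preactivation is $z/\theta+\xi$, where $\mathbb E[\xi^2\mid z]\le bz^2+b+1$. Eq. (3) and Jensen's inequality yield

$$\mathbb E\psi\lesssim\theta^2+\mathbb E\min\{1,\theta^2/z^2\}\lesssim\theta.$$

Since $\log(1+P/\kappa^2)\lesssim P\theta$, the first claim follows. The second follows from (T2) with $t=P\theta$. ∎

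### A.3 THE COST OF AN UNSATURATED UNIT

In this subsection $\beta=0$. Write $\boldsymbol\sigma_w=(\sigma_w(x_k))_{k\le P}$. For a positive semidefinite $P\times P$ matrix $H$, put

$$Q(w,H)=\boldsymbol\sigma_w^\top(\kappa^2+H)^{-1}\boldsymbol\sigma_w,\qquad \operatorname{df}(H)=\operatorname{Tr}H(\kappa^2+H)^{-1}.$$

The function $\operatorname{df}$ is increasing, and $\operatorname{df}(H)\le\log\det(I+H/\kappa^2)$.

**Lemma 2 (Gain bound).** *Let $H$ be random and possibly dependent on $X$. Let $w\sim\gamma$ be independent of $(X,H)$. For $t\ge1$,*

$$\mathbb P\Big(\mathcal E\cap\big\{Pm(w)>C_2\big(Q(w,H)+\operatorname{df}(H)+t\big)\big\}\Big)\le4e^{-t}.$$

*Proof.* Since $Pm\le2bd$, we may assume $t\le d/2$. Decompose

$$w=w'+(b\Sigma)^{-1/2}\xi,\qquad \xi\sim\gamma,\qquad w'\sim\mathcal N(0,I-(b\Sigma)^{-1}),$$

with $\xi$, $w'$ and $(X,H)$ independent. Let $S=\{k:|x_k\cdot w'|\le\sqrt d\}$.

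Given $w'$, the size $|S|$ is binomial with success probability at least $c/(1+v(w'))$. With probability at least $1-e^{-d/2}$ we have $|\xi|\le2\sqrt d$, and hence $v(w')\le v(w)+2$. By (T2), with probability at least $1-3e^{-t}$,

$$Pm(w)\lesssim|S|+t. \tag{7}$$

Now condition on $(X,H,w')$ with $X\in\mathcal E$. The vector

$$\boldsymbol\sigma_w=\sigma\big(Xw'/\sqrt d+X_\circ\xi/\sqrt{bd}\big)$$

is a $C$-Lipschitz function of $\xi$. By (T1), its covariance has operator norm at most $C$. For $k\in S$, the $k$th preactivation is Gaussian with mean in $[-1,1]$ and variance in $[1/(2b),2/b]$. So the covariance has trace at least $c|S|$.

Let $\mathcal V$ be spanned by the eigenvectors of $H$ with eigenvalue above $\kappa^2$, and let $D=\operatorname{dist}(\boldsymbol\sigma_w,\mathcal V)$. Then

$$\dim\mathcal V\le2\operatorname{df}(H),\qquad D^2\le2\kappa^2Q,\qquad \mathbb E_\xi D^2\ge c|S|-C\dim\mathcal V.$$

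The distance $D$ is also $C$-Lipschitz in $\xi$. By (T1), $\mathbb E_\xi D^2\lesssim D^2+t$ with probability at least $1-e^{-t}$. On that event $|S|\lesssim Q+\operatorname{df}(H)+t$. Combine this with Eq. (7). ∎

**Lemma 3 (Removing one unit).** *Write $W=(W',w)$ with $w=w_N$. Put $H=N^{-1}\sum_{j<N}\boldsymbol\sigma_{w_j}\boldsymbol\sigma_{w_j}^\top$ and $Q=Q(w,H)$. For each $X$ there is a probability measure $\pi'$ such that*

$$\pi(\mathrm dW)\le e^{F/N}(1+Q/N)^{-d/2}\,\pi'(\mathrm dW')\,\gamma(\mathrm dw).$$

*Proof.* Take $\pi'\propto\det(I+H/\kappa^2)^{-d/2}\gamma^{N-1}$, with normalizing constant $Z_{N-1}$, and put $Z_N=e^{-F}$. The determinant lemma gives

$$L=\log\det(I+H/\kappa^2)+\log(1+Q/N).$$

The claim therefore holds, as an equality, with $Z_{N-1}/Z_N$ in place of $e^{F/N}$.

Let $g$ be a standard Gaussian $P\times d$ matrix. For $M\succeq0$ we have $\det(I+M)^{-d/2}=\mathbb E_ge^{-\operatorname{Tr}g^\top Mg/2}$. Thus, for $n\in\{N-1,N\}$,

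$$Z_n=\mathbb E_g\,\zeta(g)^n,\qquad \zeta(g)=\int e^{-|g^\top\boldsymbol\sigma_w|^2/(2N\kappa^2)}\gamma(\mathrm dw).$$

Jensen's inequality gives $Z_{N-1}\le Z_N^{1-1/N}$, so $Z_{N-1}/Z_N\le e^{F/N}$. ∎

### A.4 A LOWER BOUND ON THE OVERLAP

**Lemma 4.** *Consider the trained or the frozen network, at any $\beta\in[0,1]$. Let $W^0\sim\gamma^N$ be coupled arbitrarily with $(X,W)$. Then*

$$\mathcal O_N\ge\frac{c}{dN}\big(\mathbb E\langle\bar B,W^0\rangle\big)^2-C\big(\mathbb E\|\bar B\|_F^2\ \mathbb E\|B/P-\bar B\|_F^2\big)^{1/2}.$$

*Proof.* Write

$$\frac dP\,\mathcal O_N=\mathbb E\operatorname{Tr}\bar B^\top G\bar B+\mathbb E\operatorname{Tr}\bar B^\top G(B/P-\bar B).$$

Bound the second term by Cauchy–Schwarz. For the first, put $Y=W^0/\sqrt{dN}$. Since $\mathbb E\|W^0\|^2\lesssim N$,

$$\mathbb E\operatorname{Tr}Y^\top G^{-1}Y\le\kappa^2\,\mathbb E\|Y\|_F^2+P\,\mathbb E\|Y\|^2\lesssim1.$$

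Cauchy–Schwarz then gives $(\mathbb E\langle\bar B,Y\rangle)^2\lesssim\mathbb E\operatorname{Tr}\bar B^\top G\bar B$. ∎

### A.5 PROOF OF THEOREM 1

We use the notation of Lemma 3. The units are exchangeable. We choose a small $\delta>0$, then $C_0$, then $d_0$. Unsubscripted constants do not depend on these choices. Call an event *negligible* if its probability is at most $C_\delta\exp(-c_\delta d^{2/3})$.

**Step 1: transfer from the prior.** Let $\mathcal E'=\mathcal E\cap\{F\le C_1dP\theta\}$, whose complement is negligible by Lemma 1. Let $\mathbb P_0$ be the law in which $X$ has its usual distribution, $W'\sim\pi'$, and $w\sim\gamma$ is independent of both. If $C_0\ge2C_1/\delta$, Lemma 3 gives, for every event $\mathcal A$,

$$\mathbb P(\mathcal A\cap\mathcal E')\le e^{\delta P\theta/2}\,\mathbb P_0(\mathcal A\cap\mathcal E).$$

Apply Lemma 2 and (T2) under $\mathbb P_0$ with $t=\delta P\theta$. Outside a negligible event,

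$$Pm(w)\lesssim Q+\operatorname{df}(H)+\delta P\theta, \tag{8}$$

$$|\hat\psi_w-\bar\psi_w|\lesssim\sqrt{\delta\theta\,\bar\psi_w}+\delta\theta. \tag{9}$$

In Eq. (9), $\psi_w:\mathbb R^d\to[0,4]$ is any one prescribed family of functions, with empirical mean $\hat\psi_w$ and population mean $\bar\psi_w$.

Likewise, $\gamma(|w|^2<d/2)\le e^{-d/16}$, so $\{|w|^2<d/2\}$ is negligible for small $\delta$. Finally, $F/N\lesssim d$ for every $X$. Lemma 3 thus gives $\mathbb Ee^{|w|^2/4}\le e^{Cd}$, and hence

$$\mathbb E\big[|w|^2;\ |w|^2>Cd\big]\le e^{-d}. \tag{10}$$

**Step 2: upper bound on the gain.** Since $\mathrm d\pi/\mathrm d\gamma^N=e^{F-dL/2}$, we have $\pi(L>2F/d+2)\le e^{-d}$. So $\operatorname{df}(H)\le L\lesssim P\theta$ outside a negligible event.

For large $C_0$ we have $Q/N\le P/(N\kappa^2)\le1$, and therefore $(1+Q/N)^{-d/2}\le e^{-dQ/(4N)}$. Lemma 3 yields

$$\pi\big(Q>4F/d+4uN/d\big)\le e^{-u}\qquad(u\ge0).$$

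If $\theta<1$, then $N/d=\theta^3P\lambda/d\le bP\theta$, so $\mathbb E[Q^2;\mathcal E']\lesssim(P\theta)^2$. If $\theta=1$, the same bound follows from $Q\le P/\kappa^2$.

Eq. (8) now gives $\mathbb Em^2\lesssim\theta^2$, and Eq. (9) gives $\mathbb E(\hat m-m)^2\lesssim\delta\theta^2$. By Eqs. (4) and (10),

$$\mathbb E\|\bar B\|_F^2\lesssim\theta^2,\qquad \mathbb E\|B/P-\bar B\|_F^2\lesssim\delta\theta^2. \tag{11}$$

Eq. (6) then proves $\mathcal O_N\lesssim\theta^2$ and $\mathbb E\|s_W\|_*\lesssim d\theta$.

**Step 3: lower bound on the gain.** The function $v$ is $\sqrt{\lambda/d}$-Lipschitz and has $\gamma$-mean at most $\sqrt b$. Since $N\ge\theta^3P\lambda$, we have $F/N\le C_1d/(\lambda\theta^2)$ on $\mathcal E'$. There, Lemma 3 and (T1) give

$$\pi\big(v(w)>\sqrt b+u/\theta\big)\le\exp\Big[\Big(C_1-\frac{u^2}2\Big)\frac d{\lambda\theta^2}\Big].$$

Because $d/(\lambda\theta^2)\ge1/b$, the right side is at most $1/2$ for a large constant $u$. Hence $\mathbb Em\gtrsim\theta$. By Step 1, also $\mathbb E[m|w|^2]\gtrsim d\theta$.

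**Step 4: lower bound on the overlap.** By (T3), $F=\mathrm{KL}(\pi\|\gamma^N)+\frac d2\mathbb E_\pi L$. By convexity, the unconditional law of $W$ has relative entropy at most $\mathbb EF\lesssim dP$. Thus (T4) provides $W^0\sim\gamma^N$ with $\mathbb E\|W-W^0\|_F^2\lesssim dP$. By Step 3 and Eq. (11),

$$\frac{\mathbb E\langle\bar B,W^0\rangle}{\sqrt{dN}}\ge\frac{\mathbb E[m|w|^2]}d-C\theta\sqrt{\frac PN}\gtrsim\theta$$

for large $C_0$. Lemma 4 gives $\mathcal O_N\ge(c-C\sqrt\delta)\theta^2$, which suffices for small $\delta$.

**Step 5: variance at the training points.** Let $\Phi\in\mathbb R^{P\times N}$ have rows $\phi(x_k)$. Then

$$R_N^{\rm tr}=\frac{\kappa^2}P\,\mathbb E\operatorname{df}(\Phi\Phi^\top).$$

The upper bound follows from $\mathbb E\operatorname{df}(\Phi\Phi^\top)\le\mathbb EL\le2\mathbb EF/d$. For the lower bound, the Sherman–Morrison formula and exchangeability give

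$$\mathbb E\operatorname{df}(\Phi\Phi^\top)=\mathbb E\frac{Q}{1+Q/N}\ge\frac12\mathbb EQ.$$

Also $\operatorname{df}(H)\le\operatorname{df}(\Phi\Phi^\top)$. Taking expectations in Eq. (8) and using Step 3 gives $\theta\lesssim R_N^{\rm tr}+\delta\theta$. So $R_N^{\rm tr}\gtrsim\theta$ for small $\delta$.

**Step 6: variance at a test point.** Add an independent sample $y$ to the dataset, and mark the resulting objects by $+$. Then

$$\mathrm d\pi^+\propto(1+h_W(y)/\kappa^2)^{-d/2}\,\mathrm d\pi.$$

Tilting by a decreasing function of a variable lowers its mean. Hence

$$\mathbb E_\pi h_W(y)\ge\mathbb E_{\pi^+}h_W(y)\ge\mathbb E_{\pi^+}h_W^+(y).$$

Averaged over the data, the right side is the training-point variance for $P+1$ samples. Step 5, with $2b$ in place of $b$, gives $R_N\gtrsim\theta$.

Now suppose that the second eigenvalue of $\Sigma$ is at most $b$. Put $z(x)=e_1\cdot x/\sqrt\lambda$ and $\alpha(w)=\sqrt{\lambda/d}\;e_1\cdot w$. Under $\mu$, the preactivation is $\alpha z+\xi$, where $\xi$ is independent of $z$ and has variance at most $\omega^2=b|w|^2/d$. In particular $v(w)^2\le\alpha^2+\omega^2$. For $\psi_w=(\sigma_w-\operatorname{sgn}(\alpha z))^2$, Eq. (3) gives

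$$\bar\psi_w\lesssim\min\Big\{1,\frac{\sqrt{1+\omega^2}}{|\alpha|}\Big\}\lesssim\sqrt{1+\omega^2}\;m(w).$$

By Step 2 and Eq. (10), $\mathbb E\bar\psi_w\lesssim\theta$. By Eq. (9), also $\mathbb E\hat\psi_w\lesssim\theta$.

We can therefore write $\phi(x)=\operatorname{sgn}(z(x))\,n+r(x)$, with $n_j=N^{-1/2}\operatorname{sgn}\alpha(w_j)$. The population and empirical means of $|r|^2$ both have expectation $O(\theta)$. In the ridge formula

$$h_W(y)=\min_{u\in\mathbb R^P}\ |\phi(y)-\Phi^\top u|^2+\kappa^2|u|^2,$$

choose $u_k=\operatorname{sgn}(z(y)z(x_k))/P$. This gives

$$h_W(y)\le2|r(y)|^2+\frac2P\sum_k|r(x_k)|^2+\frac{\kappa^2}P,$$

and so $R_N\lesssim\theta$. ∎

### A.6 PROOF OF THEOREM 2

Objects built from a frozen layer $W^0$ carry a subscript $0$.

**Step 1: the frozen score.** At infinite width, $GB$ is a function $\rho\in L^2(\gamma;\mathbb R^d)$ that depends on $X$. It satisfies

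$$s_\infty(y)=-\int\sigma_w(y)\rho(w)\,\mathrm d\gamma,\qquad \kappa^2\rho(w)-\sum_k\sigma_w(x_k)s_\infty(x_k)=\frac{P\hat m(w)w}{\sqrt d}.$$

Since $\|G\|\le\kappa^{-2}$, we have $\int|\rho|^2\mathrm d\gamma\lesssim P^2$.

Let $\tilde a$ have rows $\rho(w_j^0)/\sqrt N$, and put $r=\tilde a^\top\phi_0+s_\infty$. Given $X$, each $r(y)$ is an average of $N$ centred i.i.d. vectors. Hence $\mathbb E[|r(y)|^2\mid X]\lesssim P^2/N$ for every $y$. The equation for $\rho$ gives $(\kappa^2+A_0)\tilde a-B_0=\Phi_0^\top r(X)$, where $r(X)$ has rows $r(x_k)$. Therefore

$$s_0-s_\infty=-r+\big(G_0\Phi_0^\top r(X)\big)^\top\phi_0.$$

Since $\|G_0\Phi_0^\top\|\le1/\kappa$, Eq. (5) yields $\mathbb E\|s_0-s_\infty\|_*\lesssim d\sqrt{P/N}$.

**Step 2: the frozen variance.** Let $K_0$ and $K_\infty$ be the two kernel matrices on $x_1,\dots,x_P,y$, with $y\sim\mu$ independent. The last diagonal entry of $(\kappa^2+K)^{-1}$ is $1/(\kappa^2+h(y))$, and $0\le h\le1$. Exchangeability of the $P+1$ points and the resolvent identity give

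$$\mathbb E|h_0(y)-h_\infty(y)|^2\lesssim\frac1{P+1}\mathbb E\|K_0-K_\infty\|_F^2\lesssim\frac PN.$$

This proves the theorem for the frozen network.

**Step 3: coupling.** We use the synchronous coupling for Lipschitz perturbations of a Gaussian; see Khudiakova et al. (2024).

The map $W\mapsto\Phi$ is $2\|X\|/\sqrt{dN}$-Lipschitz in Frobenius norm. Also $\|\nabla_\Phi L\|_F=2\|\Phi G\|_F\lesssim\sqrt P$. Hence $V=\frac d2L$ satisfies $\|\nabla V\|_F\le C\|X\|\sqrt{dP/N}$.

Run the stationary Langevin diffusions for $\pi$ and $\gamma^N$ with the same Brownian motion. Their difference is

$$\Delta_t=e^{-t}\Delta_0-\int_0^te^{-(t-u)}\nabla V(W_u)\,\mathrm du.$$

Take a subsequential weak limit of the joint law with $X$ as $t\to\infty$. This gives $W\sim\pi$ and $W^0\sim\gamma^N$, with $W^0$ independent of $X$, such that $\Delta=W-W^0$ obeys

$$\|\Delta\|_F\le C\|X\|\sqrt{dP/N}.$$

Put $\varepsilon=(\|X\|^2+P\lambda)/N$. Since $\|X\|\le\sqrt\lambda\,\|X_\circ\|$, we have $\mathbb E\varepsilon^2\lesssim(N_c/N)^2$. The Lipschitz bound on $\sigma$ gives

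$$\|\Phi-\Phi_0\|_F\lesssim\varepsilon\sqrt P,\qquad \|\phi-\phi_0\|_{L^2(\mu)}\le2\sqrt{\frac\lambda{dN}}\,\|\Delta\|_F\lesssim\varepsilon. \tag{12}$$

From $G-G_0=-G_0[\Phi_0^\top(\Phi-\Phi_0)+(\Phi-\Phi_0)^\top\Phi]G$, we obtain

$$\|G-G_0\|_F\lesssim\|G_0^{-1/2}(G-G_0)\|_F\lesssim\varepsilon\sqrt P. \tag{13}$$

**Step 4: the trained score.** We have $|\hat m(w_j)-\hat m(w_j^0)|\lesssim\|X\|\,|\Delta_j|/\sqrt{Pd}$. So Eq. (4) gives

$$\|B-B_0\|_F\lesssim P\varepsilon\Big(1+\max_j\frac{|w_j^0|}{\sqrt d}\Big),\qquad \|B_0\|\lesssim\sqrt{\frac dN}\,\|W^0\|.$$

Apply Eqs. (5), (12) and (13), with $\|B_0\|_F\le\sqrt d\,\|B_0\|$, to

$$s_0-s_W=(B-B_0)^\top G\phi+B_0^\top G(\phi-\phi_0)+B_0^\top(G-G_0)\phi_0.$$

Since $\mathbb E\|W^0\|^2\lesssim N$ and $\mathbb E\max_j|w_j^0|^2\lesssim d+\log N$, Cauchy–Schwarz gives

$$\frac1d\,\mathbb E\|s_W-s_0\|_*\lesssim\frac{N_c}N\sqrt{1+\frac{\log N}d}\lesssim\frac{N_c}N+\frac1{\sqrt N}.$$

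For the last inequality, note that $N_c\lesssim d^2\le\log^2N$ whenever $\log N\ge d$.

**Step 5: the trained variance.** Pointwise,

$$|h_W-h_0|\lesssim|\phi-\phi_0|+|(G-G_0)\phi_0|.$$

Eq. (12) controls the first term. For the second, let

$$Y=\sup_{|u|\le1}\Big[\int|u\cdot\phi_0|\,\mathrm d\mu-\frac1P\sum_k|u\cdot\phi_0(x_k)|\Big]\ge0.$$

The map $\phi_0$ is independent of $X$ and satisfies $|\phi_0|\le1$. Symmetrization and contraction give $\mathbb E[Y\mid W^0]\lesssim P^{-1/2}$. The Efron–Stein inequality gives $\operatorname{Var}(Y\mid W^0)\lesssim1/P$.

For every vector $u$,

$$\int|u\cdot\phi_0|\,\mathrm d\mu\le P^{-1/2}|\Phi_0u|+Y|u|\lesssim(P^{-1/2}+Y)\,|G_0^{-1/2}u|.$$

Take $u=(G-G_0)g$ and average over a standard Gaussian $g\in\mathbb R^N$. By Eq. (13),

$$\int|(G-G_0)\phi_0|\,\mathrm d\mu\lesssim(1+\sqrt P\,Y)\,\varepsilon.$$

The expectation of the right side is $O(N_c/N)$. Together with Steps 1, 2 and 4, this proves the theorem. ∎

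### A.7 PROOF OF THEOREM 3

Put

$$\mathcal K=\mathbb E\,\mathrm{KL}(\pi\|\gamma^N),\qquad \ell=\mathbb EL,\qquad U=\frac{\ell+\mathcal K/d+1}P.$$

These are finite because $L$ and $J$ are bounded.

**Step 1: the Occam term controls the gains.** Let $\tilde X$ have rows $x_k+\sqrt\beta\epsilon_k$, with fresh noise independent of $(X,W)$. Its rows are i.i.d. with covariance $\Sigma+\beta I$, which satisfies (A) with $2b$. In this step, evaluate $\boldsymbol\sigma_w$, $Q$ and $\mathcal E$ on $\tilde X$. Define

$$H_j=\frac1N\sum_{i<j}\boldsymbol\sigma_{w_i}\boldsymbol\sigma_{w_i}^\top,\qquad Q_j=Q(w_j,H_j),\qquad \tilde L=\log\det(I+H_{N+1}/\kappa^2).$$

Then $\operatorname{df}(H_j)\le\tilde L$. Since $Q_j/N\lesssim1$, we also have

$$\tilde L=\sum_j\log(1+Q_j/N)\gtrsim\frac1N\sum_jQ_j.$$

Equivalently, $\tilde L=\log\det(I+\kappa^{-2}\sum_k\phi(\tilde x_k)\phi(\tilde x_k)^\top)$. Concavity of $\log\det$ therefore gives $\mathbb E\tilde L\le\ell$.

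Let $\nu_j$ be the law of $(X,\tilde X,w_1,\dots,w_j)$. Let $\nu_j^0$ be the same law with $w_j$ replaced by an independent draw from $\gamma$. By the chain rule, the numbers $k_j=\mathrm{KL}(\nu_j\|\nu_j^0)$ sum to $\mathcal K$.

Suppose $\nu_j^0(T>t)\le4e^{-t}$ for all $t\ge1$. Then (T3), applied to $T/2$, gives $\mathbb ET\le2k_j+C$. This tail condition holds for each of

$$\mathbf 1_{\mathcal E}\Big(\frac{Pm(w_j)}{C_2}-Q_j-\operatorname{df}(H_j)\Big),\qquad cP\big(\hat m(w_j)-2m(w_j)\big),\qquad \tfrac14\big(|w_j|^2-2d\big)_+.$$

The first case is Lemma 2 and the second is (T2). The third follows from $\int e^{|w|^2/4}\mathrm d\gamma=2^{d/2}$. Average over $j$, using $N\ge d$ and $P\,\mathbb P(\mathcal E^c)\lesssim1$. For a single unit $w$ we obtain

$$\mathbb Em+\mathbb E\hat m+\frac1d\,\mathbb E(|w|^2-2d)_+\lesssim U.$$

Now $m^2|w|^2/d\le4m+4(|w|^2-2d)_+/d$, and the same holds for $\hat m$. Eq. (4) therefore gives

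$$\mathbb E\|\bar B\|_F^2\lesssim U,\qquad \mathbb E\|B\|_F^2\lesssim P^2U. \tag{14}$$

**Step 2: closing the bound.** Since $J\ge0$, the normalizing constant in Eq. (2) is at least $e^{-F}$. By (T3), Lemma 1 and Eq. (14),

$$\mathcal K+\frac d2\ell\le\mathbb EF+\mathbb EJ\le C_1dP\theta+C\beta P^2U.$$

Dividing by $dP$ and using $1/P\lesssim\theta$ gives $U\le C\theta+C\beta U$. For $\beta\le\beta_0=\min\{1,1/(2C)\}$, we conclude that $U\lesssim\theta$. Eqs. (6) and (14) now give both bounds for the trained network.

**Step 3: the frozen network.** Here $W$ is independent of $X$, so $\mathbb E\|B/P-\bar B\|_F^2\lesssim1/P$. Also $\mathbb E\|\bar B\|_F^2\lesssim1$. With probability at least $1/2$, a prior unit has $v(w)\le C$ and $|w|^2\ge d/2$. Hence

$$\frac{\mathbb E\langle\bar B,W\rangle}{\sqrt{dN}}=\frac{\mathbb E[m|w|^2]}d\gtrsim1.$$

Lemma 4 with $W^0=W$ gives $\mathcal O_N\ge c-CP^{-1/2}$, which is bounded below by a positive constant for $d\ge d_0$. ∎
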